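# Lipschitz Moduli of the Optimal Value on Balls in Gaussian Linear Programming: Exponential Growth and Its Collapse at m = 2n

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear programs with $n$ variables and $m$ inequality constraints, under perturbations of the objective function and the right-hand side. Cánovas, Gisbert, Klatte and Parra bounded the Lipschitz modulus of the optimal value on a ball of solvable problems by means of the norms of basis inverses. We study how far their constant can be improved when the left-hand side is a standard Gaussian matrix and $n/m\to\gamma\in(0,1)$. The following statements hold with probability tending to one. The best constant equals the number of facets of the cone of solvable problems, up to a factor $e^{o(m)}$. It is exponentially smaller than the known constant, but still exponentially large whenever $\gamma\ne1/2$. For $m=2n$ it drops to $\exp(m^{5/6+o(1)})$, while the known constant is at least $2^{m-o(m)}$. For $\gamma$ near $1/2$, its exponential rate is $|2\gamma-1|^{1/3}$ up to logarithmic factors.

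**Keywords** Lipschitz modulus · Optimal value · Linear programming · Random polyhedral cones · Phase transition

**Mathematics Subject Classification** 90C31 · 90C05 · 49J53 · 60D05 · 52B05

## 1 Introduction

This paper gives lower and upper bounds on the best constant in an estimate of Cánovas, Gisbert, Klatte and Parra [3, Theorem 6]. That estimate concerns the optimal value of a linear program with a fixed $m\times n$ left-hand side $A$ under canonical perturbations, in which the objective function is tilted and the right-hand side (RHS) varies.

Local Lipschitz moduli of the optimal value, restricted to solvable problems, were studied in [3,10]. The global modulus under canonical perturbations is infinite, so [3] works on a ball of radius $\rho$. The resulting bound is linear in $\rho$, and its slope is at least $\mathcal I(A)$, the largest norm of the inverse of a basis. We write $\Gamma(A)$ for the smallest possible slope, and ask how the two compare for typical data.

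For Gaussian matrices of proportional dimensions, quantities like $\mathcal I(A)$ are known to be at most exponential [15]. Rademacher and Shu [14] proved an exponential lower bound, and a related one for the reciprocal vertex–facet distance of a Gaussian polytope. Their work is the closest to ours, and we borrow their idea of testing one Gaussian row against many thin bands determined by the others. Expected face numbers of Gaussian cones go back to Cover and Efron [4], and their thresholds are analyzed in [7,11].

For Gaussian $A$ with $n/m\to\gamma\in(0,1)$, we prove that the following hold with probability tending to one:

- $\Gamma(A)$ equals the number $f(A)$ of facets of the cone of solvable problems, up to a factor $e^{o(m)}$.
- $\mathcal I(A)/\Gamma(A)\ge2^{\min\{n,m-n\}-o(m)}$, but $\Gamma(A)$ is exponentially large if $\gamma\ne1/2$.
- Both $\log\Gamma(A)$ and $\log f(A)$ have order $m^{2/3}(|m-2n|+\sqrt m)^{1/3}$, up to logarithmic factors, if $\gamma$ is close enough to $1/2$.

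The last statement is the main result. At $m=2n$ the expected number of facets is $2^{n+o(n)}$, whereas the typical number is $\exp(n^{5/6+o(1)})$. To our knowledge, this is also new as a statement about random cones.

The main tool is conditioning on the Euclidean projection of a random point onto the cone $\{x:Ax\ge0\}$. The slacks and multipliers of that projection identify the few constraints on which extreme rays can disagree. Moment computations after conditioning are familiar from perceptron models; see, e.g., [6].

Section 2 fixes notation and collects the known results that we use. Section 3 treats Gaussian projections of separated sets. Section 4 relates the moduli under partial perturbations to facet numbers and estimates both. Section 5 contains the main theorems, and Section 6 the conclusions.

## 2 Notation and Preliminaries

The Euclidean and spectral norms are denoted by $\|\cdot\|$, and a prime means transposition. Put $T=\{1,\dots,m\}$. For $S\subset T$, we write $S^c$ for its complement, $\mathbb R^S$ for the vectors supported on $S$, and $y_S$, $A_S$ for the coordinates or rows indexed by $S$. Logarithms are natural, and $H(s)=-s\log s-(1-s)\log(1-s)$.

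Let $A$ have rows $a_t'$, $t\in T$, with $2\le n\le m-2$, and assume that all its $n\times n$ submatrices are nonsingular. Consider

$$\pi=(c,b):\qquad \text{Inf } c'x\quad\text{subject to}\quad Ax\le b .$$

The feasible set is $\mathcal F(b)$, the dual feasible set is $\Lambda(c)=\{\lambda\ge0:A'\lambda=-c\}$, and the optimal value is $\vartheta(\pi)$. The solvable problems form the polyhedral cone $C\times\operatorname{dom}\mathcal F$, where $C=-\operatorname{cone}\{a_t,\ t\in T\}$. Its number of facets is $f(A)$.

As in [3], let $\|\pi\|=\max\{\|c\|,\|b\|_\infty\}$, and let $V_\rho$ consist of the solvable problems at distance less than $\rho$ from a solvable $\bar\pi=(\bar c,\bar b)$. The functions $\vartheta^R_b$ and $\vartheta^R_c$ are the restrictions of $\vartheta(\cdot,b)$ to $C$ and of $\vartheta(c,\cdot)$ to $\operatorname{dom}\mathcal F$. The symbol g-lip denotes the smallest Lipschitz constant of a function on its domain. Put

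$$\mathcal I(A):=\max\{\|A_D^{-1}w\|:\ |D|=n,\ \|w\|_\infty\le1\}.$$

**Theorem 1** (see [3, Theorems 4 and 6]) *For $b\in\operatorname{dom}\mathcal F$ and $c\in C$,*

$$\text{g-lip}\,\vartheta_b^R=\max_{x\in\operatorname{extr}\mathcal F(b)}\|x\|,\qquad \text{g-lip}\,\vartheta_c^R=\max_{\lambda\in\operatorname{extr}\Lambda(c)}\|\lambda\|_1 .$$

*Moreover, with $\mathcal J(A)\ge0$ the counterpart of $\mathcal I(A)$ for the dual constraints,*

$$\text{g-lip}\,\vartheta|_{V_\rho}\le\mathcal I(A)(\|\bar b\|_\infty+\rho)+\mathcal J(A)(\|\bar c\|+\rho).\tag{1}$$

Define $\Gamma(A)$ as $\text{g-lip}\,\vartheta|_{V_1}$ for $\bar\pi=0$. Since $\vartheta$ is positively homogeneous in each argument, inclusion of balls gives, for every $\bar\pi$ and $\rho$,

$$\Gamma(A)(\rho-\|\bar\pi\|)\le\text{g-lip}\,\vartheta|_{V_\rho}\le\Gamma(A)(\rho+\|\bar\pi\|).$$

Thus $\Gamma(A)$ is the best slope in any estimate like (1). We also set

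$$\Gamma_{\rm tilt}:=\sup_{b\in\operatorname{dom}\mathcal F,\ \|b\|_\infty\le1}\text{g-lip}\,\vartheta_b^R,\qquad \Gamma_{\rm rhs}:=\sup_{c\in C,\ \|c\|\le1}\text{g-lip}\,\vartheta_c^R .$$

The second number is the Hoffman constant of the system (see [13]). Homogeneity and the triangle inequality give

$$\max\{\Gamma_{\rm tilt},\Gamma_{\rm rhs}\}\le\Gamma(A)\le\Gamma_{\rm tilt}+\Gamma_{\rm rhs}.\tag{2}$$

From now on, $A$ has independent standard normal entries, $m\to\infty$, and $n/m$ stays in a compact subinterval of $(0,1)$. "With high probability" (w.h.p.) means with probability tending to one. Both $L:=\operatorname{range}A$ and $L^\perp$ are uniformly distributed subspaces of $\mathbb R^m$. We use the following facts.

**(F1)** [5] With probability at least $1-2e^{-t^2/2}$, all singular values of $A$ lie within $\sqrt n+t$ of $\sqrt m$.

**(F2)** [16] $\mathbb P(L\cap\mathbb R^m_+\ne\{0\})=\mathbb P(\operatorname{Bin}(m-1,\frac12)\le n-1)$.

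**(F3)** [2] Convex bodies in $\mathbb R^n$ have Gaussian surface area at most $4n^{1/4}$. Hence the points within distance $t$ of the boundary of such a body have Gaussian measure at most $8n^{1/4}t$.

**(F4)** [1] The statistical dimension $\operatorname{sd}\mathcal C$ of a closed convex cone $\mathcal C\subset\mathbb R^m$ is the expected squared norm of the projection of a standard Gaussian vector onto $\mathcal C$. It is additive over products and invariant under linear isometric embeddings. If $\operatorname{sd}\mathcal C+n\ge m+t$ with $t>0$, then $\mathbb P(L\cap\mathcal C=\{0\})\le4e^{-t^2/(16m)}$.

**(F5)** [12] A simple $(n-1)$-polytope with at most $m$ facets has $\sum_{i\le k}h_i\binom{n-1-i}{k-i}$ faces of codimension $k$. Here $0\le h_i\le\binom{m-n+i}{i}$, and $\sum_ih_i$ is the number of vertices.

## 3 Gaussian projections of separated sets

Call a set $R$ of unit vectors *$\theta$-separated* if $\|r\pm\tilde r\|\ge\theta$ for all distinct $r,\tilde r\in R$ and both signs. The next lemma shows that a random hyperplane passes very close to such a set when the set is large.

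**Lemma 1** *There is an absolute constant $\kappa_0$ with the following property. Let $0<\theta\le1\le u$, let $R\ne\emptyset$ be $\theta$-separated, and let $g$ be a standard Gaussian vector. With probability at least $1-10/u$,*

$$\min_{r\in R}|g'r|\le|R|^{-1}\exp\big(\kappa_0(u/\theta)^8\big).$$

**Proof** Put

$$M=\frac{6u}\theta,\qquad\omega=2M^2,\qquad\Delta=\frac\theta{3uM^2},\qquad\eta=|R|^{-1}\exp\Big(\frac\omega{\Delta^2}+M^2\Big).$$

For a suitable $\kappa_0$ the claimed bound exceeds $u\eta$. Since $\mathbb P(|g'r|>u)\le1/u$, we may assume $\eta\le1$.

Choose a closed ball, with center $o$ and radius $\sigma\ge0$, whose intersection $R_1$ with $R$ maximizes $\log|R_1|-\omega\sigma^2/\Delta^2$. Comparison with the unit ball gives $\eta|R_1|\ge e^{M^2}$. For a unit vector $w$, the points of $R_1$ with $w'(r-o)\ge\Delta$ lie in a ball with center $o+\Delta w$ and squared radius $\sigma^2-\Delta^2$. Maximality therefore implies

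$$|\{r\in R_1:|w'(r-o)|\ge\Delta\}|\le2e^{-\omega}|R_1|.\tag{3}$$

Take a unit vector $w_0$ with $o\in\mathbb Rw_0$, and let $v_r$ be the projection of $r$ onto $w_0^\perp$. If $\|v_r\|<\theta/3$, then $r$ is at distance less than $\theta/2$ from $w_0$ or $-w_0$. At most one point has this property. Removing it from $R_1$ leaves a set $R_2$ with $|R_2|\ge|R_1|/2$.

Call an ordered pair of distinct points of $R_2$ *bad* if the correlation of $g'v_r$ and $g'v_{\tilde r}$ exceeds $3\Delta/\theta=1/(uM^2)$ in absolute value. By (3) with $w=v_r/\|v_r\|$, there are at most $4e^{-\omega}|R_2|^2$ bad pairs.

Let $E_r$ be the event $|g'r|\le\eta$, and let $X$ count the $r\in R_2$ for which it occurs. Condition on $\zeta=g'w_0$, with $|\zeta|\le u$. Then $E_r$ says that the standard normal variable $g'v_r/\|v_r\|$ lies in a subinterval of $[-M,M]$ of length at least $2\eta$. Hence

$$\mathbb E(X\mid\zeta)\ge\mu:=\tfrac12|R_2|\eta e^{-M^2/2}\ge u .$$

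On $[-M,M]^2$, the bivariate normal density with correlation $\varrho$ is at most $(1-\varrho^2)^{-1/2}\exp(|\varrho|M^2/(1-\varrho^2))$ times the product density. For pairs that are not bad, this factor is at most $1+7/u$. Chebyshev's inequality gives

$$\mathbb P(X=0\mid\zeta)\le\frac8u+\mu^{-2}\sum_{\rm bad}\mathbb P(E_r\cap E_{\tilde r}\mid\zeta).$$

The angle between distinct points of $R$ has sine at least $\theta/\sqrt2$, so $\mathbb P(E_r\cap E_{\tilde r})\le\eta^2/\theta$. The last term therefore has expectation at most $16e^{M^2-\omega}/\theta\le1/u$. Finally, $\mathbb P(|\zeta|>u)\le1/u$. □

Let $\tilde A$ consist of the first $m-1$ rows of $A$. For each $(n-1)$-set $Z\subset T\setminus\{m\}$, let $r_Z$ be a unit vector with $A_Zr_Z=0$.

**Lemma 2** *Let $\mathcal Z$ be a family of such sets, determined by $\tilde A$, and let $\kappa>0$. W.h.p., either $\mathcal Z=\emptyset$ or $\min_{Z\in\mathcal Z}|a_m'r_Z|\le e^{\kappa m}/|\mathcal Z|$.*

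**Proof** Fix $\sigma\in(0,\frac12)$ with $2H(\sigma)<\kappa$, and then $\theta>0$ with $(9e\theta^2/\sigma)^{\sigma/2}\le1/5$. By (F1), w.h.p. $\|\tilde A\|\le3\sqrt m$. In that case, $\|r_Z\pm r_{\tilde Z}\|<\theta$ for either sign implies $\|A_{\tilde Z\setminus Z}r_Z\|^2\le9\theta^2m$.

The left-hand side is chi-squared with $j=|\tilde Z\setminus Z|$ degrees of freedom. If $j\ge\sigma m$, this inequality has probability at most $(9e\theta^2/\sigma)^{j/2}\le5^{-m}$. There are at most $4^m$ pairs, so w.h.p. all pairs with $j\ge\sigma m$ are $\theta$-separated.

For each $Z$, at most $e^{2mH(\sigma)}$ sets $\tilde Z$ have $j<\sigma m$. Greedy selection thus gives a $\theta$-separated set of at least $e^{-2mH(\sigma)}|\mathcal Z|$ of the vectors $r_Z$, $Z\in\mathcal Z$. Apply Lemma 1 with $g=a_m$ and $u=\log m$. □

The exponential growth in the next statement is due to [14]. We need the precise rate only for comparison and claim no priority for it.

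**Proposition 1** *For each $\kappa>0$, w.h.p. $e^{-\kappa m}\binom mn\le\mathcal I(A)\le m^3\binom mn$.*

**Proof** The basis $Z\cup\{m\}$ shows that $\mathcal I(A)\ge1/|a_m'r_Z|$. The lower bound follows from Lemma 2 applied to all $\binom{m-1}{n-1}$ sets $Z$.

The norm of a column of $A_D^{-1}$ is the reciprocal of the distance from one row of $A_D$ to the span of the others, and this distance is half-normal. A union bound gives $\mathbb P(\mathcal I(A)>t)\le n^2\binom mn/t$. □

## 4 A facet-based approach to the moduli under partial perturbations

### 4.1 Reduction to subspaces

Call a subspace $E\subset\mathbb R^m$ *generic* if each of its nonzero vectors has fewer than $\dim E$ zero coordinates. Almost surely, $L$ and $L^\perp$ are generic. For such a subspace, let $N(E)$ be the number of extreme rays of $E\cap\mathbb R^m_+$. These rays are generated by the nonnegative vectors of $E$ with exactly $\dim E-1$ zeros. Put

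$$\beta(E):=\max\Big\{\frac{\|y\|}{\operatorname{dist}(y,E)}:\ 0\ne y\in\mathbb R^m_+\text{ has at least }\dim E\text{ zeros}\Big\}\ge1 .$$

By polarity, $C$ has $N(L)$ facets and $\operatorname{dom}\mathcal F=L+\mathbb R^m_+$ has $N(L^\perp)$ facets. Thus

$$f(A)=N(L)+N(L^\perp).\tag{4}$$

A generic subspace that contains a nonzero nonnegative vector also contains a positive one. By Stiemke's alternative, exactly one summand in (4) is therefore nonzero.

We will also use the following observation. Each extreme ray of $E\cap\mathbb R^m_+$ lies in $\dim E-1$ two-dimensional faces. Intersecting the cone with a linear hyperplane or halfspace creates at most one new extreme ray in each two-dimensional face, and no others. So *one cut multiplies the number of extreme rays by at most $m$*.

**Lemma 3** *W.h.p., $\Gamma_{\rm tilt}\le2\sqrt m\,\beta(L)$, $\Gamma_{\rm rhs}\le\sqrt m\,\beta(L^\perp)$, and*

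$$\frac1{2m}\max\{\beta(L),\beta(L^\perp)\}\le\Gamma(A)\le3\sqrt m\,\max\{\beta(L),\beta(L^\perp)\}.$$

**Proof** By (F1), we may assume that the singular values of $A$ lie in $[1,m]$. The map $x\mapsto y=b-Ax$ sends $\operatorname{extr}\mathcal F(b)$ onto the nonnegative vectors of $b+L$ with at least $n$ zeros. Since $\|x\|\le\|y\|+\|b\|\le(\beta(L)+1)\|b\|$, Theorem 1 gives the first bound. Conversely, take a maximizer $y$ for $\beta(L)$ with $\operatorname{dist}(y,L)=1$, and let $b$ be its projection onto $L^\perp$. This gives $\beta(L)\le1+m\Gamma_{\rm tilt}$.

The extreme points of $\Lambda(c)$ are its elements with at least $m-n$ zeros, and

$$\operatorname{dist}(\lambda,L^\perp)\le\|A'\lambda\|\le m\operatorname{dist}(\lambda,L^\perp).$$

Hence $\beta(L^\perp)/m\le\Gamma_{\rm rhs}\le\sqrt m\,\beta(L^\perp)$. In particular $m\Gamma(A)\ge1$, and (2) completes the proof. □

The remaining propositions of this section depend only on the law of $L$. They apply equally to $L^\perp$, with $m-n$ in place of $n$.

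### 4.2 Comparison with the number of extreme rays

**Proposition 2** *For each $\kappa>0$, w.h.p. $e^{-\kappa m}N(L)\le\beta(L)\le m^8(1+N(L))$.*

**Proof** For the lower bound, let $\mathcal Z$ index the extreme rays of $\{x:\tilde Ax\ge0\}$, with signs chosen so that $\tilde Ar_Z\ge0$. Adding the last row is one cut, so $N(L)\le m|\mathcal Z|$. For $Z\in\mathcal Z$, the vector $y=(\tilde Ar_Z,0)$ is nonnegative, has $n$ zeros, and satisfies $\operatorname{dist}(y,L)\le|a_m'r_Z|$. By (F1), w.h.p. all these vectors have norm at least 1. Now apply Lemma 2 with $\kappa/2$.

For the upper bound, put $\alpha=\max_{\|x\|=1}\min_ta_t'x$. Then $|\alpha|$ is the distance from the origin to the boundary of $\operatorname{conv}\{a_t\}$. Following an idea used in [8], we estimate it by (F3). The mean of the $a_t$ has covariance $I/m$ and is independent of the centered points. Therefore $\mathbb P(|\alpha|<1/m)\le8n^{1/4}m^{-1/2}\to0$.

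Assume $|\alpha|\ge1/m$ and $\|A\|\le m$. Let $y=Ax+b\ge0$ have at least $n$ zeros, with $\|b\|=1$. We must bound $\|y\|$.

If $\alpha<0$, then $-1\le\min_ta_t'x\le-\|x\|/m$, and so $\|y\|\le2m^2$.

If $\alpha>0$, there is $w\in L$ with all coordinates at least 1 and $\|w\|\le m^2$. Then $\tilde y=Ax+w$ belongs to $L\cap\mathbb R^m_+$, and $\|\tilde y-y\|\le2m^2$. Normalize the generators of the extreme rays to have $\ell_1$-norm 1, and let $\sigma$ be the least positive coordinate among them. By Carathéodory's theorem, $\tilde y\ge(\|\tilde y\|/m)\,r$ for some generator $r$. As $r$ has only $n-1$ zeros, there is $t$ with $y_t=0<r_t$. Thus $\sigma\|\tilde y\|/m\le\tilde y_t\le2m^2$, and

$$\beta(L)\le4m^3/\sigma.\tag{5}$$

We claim that, for every positive integer $M$ and $0<\eta\le\frac12$,

$$\mathbb P(1\le N(L)\le M,\ \sigma\le\eta)\le m^2M\eta.\tag{6}$$

Fix $t$, condition on the other rows, and let $v$ be their sum. Let $x_1,x_2,\dots$ generate the extreme rays of $\{x:a_l'x\ge0,\ l\ne t\}$, normalized by $v'x_j=1$. Write $a_t=a^\perp+\zeta v$ with $a^\perp\perp v$, and condition also on $a^\perp$. Then $a_t'x_j=\zeta-\zeta_j$ for fixed numbers, which we order as $\zeta_1\le\zeta_2\le\cdots$.

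The extreme rays of $L\cap\mathbb R^m_+$ with positive $t$-th coordinate are generated by the $Ax_j$ with $\zeta_j<\zeta$. After normalization, that coordinate is $(\zeta-\zeta_j)/(1+\zeta-\zeta_j)$. If it is at most $\eta$ and $N(L)\le M$, then $j\le M$ and $\zeta\in(\zeta_j,\zeta_j+2\eta]$. This has conditional probability at most $M\eta\|v\|$. Since $\mathbb E\|v\|\le m$, summing over $t$ proves (6).

Apply (6) with $M=2^i$ and $\eta=m^{-4}/M$ for $i=0,\dots,m$. W.h.p., either $N(L)=0$ or $\sigma\ge m^{-4}/(2N(L))$. Now use (5). □

### 4.3 Away from the ratio m = 2n

**Proposition 3** *Let $n/m\to\gamma\in(\frac12,1)$ and $\kappa>0$. W.h.p., $m^{-1}\log N(L)\ge\frac12H(2-2\gamma)-\kappa$.*

**Proof** Fix $0<\sigma<2\gamma-1$, and put $k=\lfloor\sigma m\rfloor$ and $d=m-n$. For a $k$-set $S$, the space $\{y\in L:y_S=0\}$ is a uniform $(n-k)$-dimensional subspace of $\mathbb R^{S^c}$. The ratio $(n-k)/(m-k)$ has a limit above $\frac12$, so by (F2) this space w.h.p. meets the orthant nontrivially. This is the weak threshold of [7].

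By Markov's inequality, the simple polytope $\{y\in L\cap\mathbb R^m_+:\|y\|_1=1\}$ has w.h.p. at least $\frac12\binom mk$ faces of codimension $k$. Fix such an $L$.

Choose a uniform $k$-subset of $T$, and let $I$ count its elements that precede the $(d+1)$-th element of its complement. Then

$$\mathbb P(I=i)=\binom{d+i}{d}\binom{n-1-i}{k-i}\Big/\binom mk .$$

By (F5), the variable $h_I/\binom{d+I}d$ lies in $[0,1]$ and has mean at least $\frac12$. The law of large numbers for sampling without replacement gives $(d+I)/m\to(1-\gamma)/(1-\sigma)$ in probability. Hence some $i$ with $d+i=m(1-\gamma)/(1-\sigma)+o(m)$ satisfies $N(L)\ge h_i\ge\frac14\binom{d+i}d$. Consequently,

$$m^{-1}\log N(L)\ge\frac{1-\gamma}{1-\sigma}H(1-\sigma)-o(1).$$

Take $\sigma$ close to $2\gamma-1$. □

### 4.4 Near the ratio m = 2n

Put

$$\varepsilon:=\frac{|m-2n|+\sqrt m}m,\qquad\ell:=\log(1/\varepsilon).\tag{7}$$

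In this subsection $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small absolute constant, and $m$ is large.

Let $z\in\mathbb R^n$ be a standard Gaussian vector independent of $A$. For $D\subset T$ with $k:=|D|\le n-1$, write

$$z=\bar x-A'\lambda,\qquad A_D\bar x=0,\qquad\lambda\in\mathbb R^D,$$

and set $p=A\bar x/\|\bar x\|$. Let $\Omega_D$ be the event that $\lambda_t>0$ for $t\in D$ and $p_t>0$ for $t\notin D$. On $\Omega_D$, the point $\bar x$ is the projection of $z$ onto $\{x:Ax\ge0\}$, with active set $D$. Hence these events are disjoint, and each implies $N(L)>0$.

To describe the conditional law of $L$, we introduce a reference probability $\mathbb Q$ under which the following objects are independent:

- vectors $p\in\mathbb R^{D^c}$ and $q\in\mathbb R^D$, with independent standard half-normal coordinates on their supports;
- a variable $\chi>0$, with $\chi^2$ chi-squared on $n-k+1$ degrees of freedom;
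- a standard Gaussian $m\times n$ matrix $G$ and a standard Gaussian vector $g\in\mathbb R^n$.

In this model we put

$$\lambda=q/\chi,\qquad W=(I+\lambda\lambda')^{-1/2}G,\qquad L^+=\mathbb Rp+\operatorname{range}W,\qquad L=\mathbb Rp+W(g^\perp).$$

**Lemma 4** *We have $\mathbb P(\Omega_D)=2^{-m}$. For $k\ge1$, the law of $\operatorname{range}A$ given $\Omega_D$ is the law of $L$ under a probability $\tilde{\mathbb P}=\Psi_1(G)\Psi_2(G,g)\,\mathbb Q$, where*

$$\mathbb E_{\mathbb Q}\Psi_1^2\le m^2,\qquad\mathbb E_{\mathbb Q}(\Psi_2\mid G)=1,\qquad\mathbb E_{\mathbb Q}(\Psi_2^2\mid G)\le3 .$$

**Proof** Changing the sign of row $t$ changes only the sign of $\lambda_t$ (if $t\in D$) or of $p_t$ (if $t\notin D$). This gives $\mathbb P(\Omega_D)=2^{-m}$.

Before conditioning, complete $\bar x/\|\bar x\|$ uniformly at random to an orthogonal matrix $O$, and write $AO=(p,Y)$. The rows of $AO$ outside $D$ are standard Gaussian and independent of $(Y_D,\lambda)$.

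The $k\times(n-1)$ matrix $Y_D$ is invariant in law under right orthogonal transformations, and $Y_DY_D'=A_DA_D'$ is Wishart with $n$ degrees of freedom. Comparing Wishart densities shows that $Y_D$ has density proportional to $\det(Y_DY_D')^{1/2}$ with respect to the standard Gaussian law. Given $Y_D$, the vector $\lambda_D=-(A_DA_D')^{-1}A_Dz$ is centered normal with covariance $(Y_DY_D')^{-1}$. Thus $(Y,\lambda)$ has Lebesgue density proportional to

$$\det(Y_DY_D')\exp\big(-\tfrac12\operatorname{tr}Y'(I+\lambda\lambda')Y\big).$$

Substitute $Y=(I+\lambda\lambda')^{-1/2}X$. Then $X$, $\lambda$ and $p$ are independent. The density of $\lambda$ is proportional to $(1+\|\lambda\|^2)^{-(n+1)/2}$, which is the density of a standard Gaussian vector in $\mathbb R^D$ divided by $\chi$. The law of $X$ is the standard Gaussian law weighted by $\det(X_DX_D')$. Conditioning on $\Omega_D$ only fixes the signs of $p$ and $\lambda$.

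Realize a standard Gaussian $X$ as $G$ times an orthonormal basis of $g^\perp$. If $\Pi$ is the orthogonal projection onto $\ker G_D$, then

$$\det(X_DX_D')=\det(G_DG_D')\,\frac{\|\Pi g\|^2}{\|g\|^2}.$$

Let $\Psi_1$ and $\Psi_2$ be these two factors divided by their means. The first factor is distributed as a product of independent chi-squared variables, which gives $\mathbb E_{\mathbb Q}\Psi_1^2=\prod_{j=n-k+1}^n(1+2/j)\le m^2$. Given $G$, the second has the law $\operatorname{Beta}(\frac{n-k}2,\frac k2)$, so $\mathbb E_{\mathbb Q}(\Psi_2^2\mid G)\le1+2/(n-k)\le3$. □

The triple $(p,q,\chi)$ has the same law under both probabilities. By the Cauchy–Schwarz inequality, for events $E_1$ not involving $g$ and arbitrary events $E_2$,

$$\tilde{\mathbb P}(E_1)\le m\,\mathbb Q(E_1)^{1/2},\qquad\tilde{\mathbb P}(E_2\mid p,q,\chi,G)\le\big(3\,\mathbb Q(E_2\mid p,q,\chi,G)\big)^{1/2}.\tag{8}$$

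Call $D$ *admissible* if $\varepsilon/\ell\le(n-k)/m\le\varepsilon\ell$. Fix an admissible $D$, and put

$$\delta:=\Big(\frac{n-k}m\Big)^{1/3},\qquad K:=20\,\delta m\log(1/\delta).$$

Then $\delta\ge m^{-1/6}/\log m$. By the choice of $\varepsilon_0$, we may take $\delta$ as small as needed, $n\le0.55m$, and $m/3\le k\le2m/3$. All limits below are uniform over admissible sets.

The following properties hold with $\tilde{\mathbb P}$-probability $1-o(1)$:

**(R1)** $\frac12\delta^3m\le\chi^2\le2\delta^3m$ and $\|\lambda\|^2\le m$.

**(R2)** For every $\sigma\ge m^{-1/4}$, the number of $t\in D$ with $q_t\le\sigma$ lies between $\min\{\sigma,1\}m/6$ and $\sigma m$.

**(R3)** The same bounds hold for the number of $t\in D^c$ with $p_t\le\sigma$.

**(R4)** The singular values of $G$ lie in $[\sqrt m/5,\,3\sqrt m]$. In particular, $\|W\|\le3\sqrt m$.

Indeed, (R1) follows from Chebyshev's inequality, and (R4) from (F1) and (8). For (R2) and (R3), the half-normal distribution function lies between $0.68\sigma$ and $0.8\sigma$ on $[0,1]$. By the Dvoretzky–Kiefer–Wolfowitz inequality [9], both empirical distribution functions are w.h.p. uniformly within $m^{-1/3}$ of it.

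Almost surely, $L^+$ is generic of dimension $n+1$. A generator of an extreme ray of $L^+\cap\mathbb R^m_+$ has $n$ zeros, so it is not a multiple of $p$. We normalize it as

$$y=\tau p+Wv,\qquad\|v\|=1.\tag{9}$$

**Lemma 5** *With $\tilde{\mathbb P}$-probability $1-o(1)$, we have $N(L^+)\le2^K$, and every generator (9) has at most $K$ indices $t\in D^c$ with $y_t\le1/100$.*

**Proof** Let $w(y)$ count the $t\in D^c$ with $y_t\le\|Gv\|/(20\sqrt m)$, and let $\Xi$ be the sum of $2^{w(y)}$ over all generators. Fix $(q,\chi)$ satisfying (R1) and (R2). We estimate the $\mathbb Q$-expectation of $\Xi$ over $p$ and $G$.

Consider a possible zero set $Z$, with $|Z|=n$. Put

$$J=D\setminus Z,\qquad S=Z\setminus D,\qquad i=|S|=|J|+n-k\ge1 .$$

The law of $\operatorname{range}W$ is invariant under the linear isometries of the norm given by $\|\xi\|_\lambda^2=\|\xi\|^2+(\lambda'\xi)^2$. Given $p$, its intersection with the $(m-n+1)$-dimensional space $\mathbb R^{Z^c}+\mathbb Rp$ is therefore distributed as the line $\mathbb R\xi$, where $\xi$ has density proportional to $\exp(-\|\xi\|_\lambda^2/2)$ on that space.

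This vector has three independent parts. The part $\xi_J$ has covariance $(I+\lambda_J\lambda_J')^{-1}$. The coordinates $\xi_t$, $t\in D^c\setminus S$, are independent standard normal. Finally, $\xi_S=-\zeta p_S/\|p_S\|$ with $\zeta$ standard normal. With $\tau=\zeta/\|p_S\|$, the vector $y=\xi+\tau p$ spans the elements of $L^+$ vanishing on $Z$.

The event $\|\xi\|_\lambda\le2\sqrt m$ has probability at least $3/4$ and is independent of the direction of $\xi$. Since $\|Wv\|_\lambda=\|Gv\|$, and there are two choices of sign, the contribution of $Z$ to $\mathbb E\Xi$ is at most

$$\tfrac83\,\mathbb P(\xi_J\ge0)\cdot2^i\,\mathbb E\prod_{t\in D^c\setminus S}\big(\mathbf 1_{\{y_t\ge0\}}+\mathbf 1_{\{0\le y_t\le1/10\}}\big).\tag{10}$$

Write $\tau=\cot\phi$ with $\phi\in(0,\pi)$. After averaging over $p_S$, the density of $\phi$ is proportional to $\sin^{i-1}\phi$. The normalizing integral is at least $2/i$, so the density is at most $\frac i2\phi^{i-1}$.

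Given $\phi$, the variables $y_t=\xi_t+\tau p_t$ in (10) are independent. Each is nonnegative with probability $1-\phi/\pi$ and has density at most $0.8\sin\phi$. Each factor therefore has mean at most $1-\phi/5$. Hence $2^i$ times the expectation in (10) is at most

$$2^i\,\frac i2\int_0^5\phi^{i-1}(1-\phi/5)^{m-k-i}\,d\phi=\frac{10^i}2\binom{m-k}i^{-1}.$$

For fixed $J$, the binomial coefficient cancels when we sum over $S$.

For the remaining factor in (10), use $-(\lambda'\xi)^2/2\le\mu^2/2-\mu\lambda'\xi$ with $\mu=\chi/\delta$. By (R1),

$$\mathbb P(\xi_J\ge0)\le\sqrt{1+m}\;e^{\delta m}\prod_{t\in J}\int_0^\infty\frac{e^{-s^2/2-sq_t/\delta}}{\sqrt{2\pi}}\,ds\le\sqrt{1+m}\;e^{\delta m}\prod_{t\in J}\min\{1,\delta/q_t\}.$$

Summing over $J$ gives

$$\mathbb E\Xi\le2\sqrt m\;10^{n-k}e^{\delta m}\prod_{t\in D}\big(1+10\min\{1,\delta/q_t\}\big).$$

By (R2),

$$\sum_{t\in D}\min\{1,\delta/q_t\}\le\int_0^1\min\{m,\delta m/s\}\,ds=\delta m\big(1+\log(1/\delta)\big).$$

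As $n-k=\delta^3m$ and $\delta$ is small, $\mathbb E\Xi\le\exp(12\,\delta m\log(1/\delta))$. Thus $\Xi>2^K$ has conditional $\mathbb Q$-probability at most $e^{-\delta m}$. By (8), $\Xi\le2^K$ with $\tilde{\mathbb P}$-probability $1-o(1)$. Together with (R4), this gives both assertions. □

The next lemma is the matching lower bound. We construct many extreme rays of $L^+\cap\mathbb R^m_+$, use Lemma 5 to separate them, and find one that is very close to $L$.

**Lemma 6** *For a sufficiently small absolute constant $\kappa_1>0$, put $s:=\lfloor\kappa_1\delta m/\log^2(1/\delta)\rfloor$. Then $\beta(L)\ge e^{s/2}$ with $\tilde{\mathbb P}$-probability $1-o(1)$.*

**Proof** Note that $s\ge m^{5/6-o(1)}$. Fix $(p,q,\chi)$ satisfying (R1)–(R3), and put

$$U:=\{t\in D^c:p_t\le100K/m\}.$$

Since $100K/m\le1$, (R3) gives $|U|\ge16K$.

*Step 1: many faces.* Let $S\subset U$ with $|S|=s$. Consider the cones

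$$\mathcal C_1=(I+\lambda\lambda')^{1/2}\mathbb R^D_+\subset\mathbb R^D,\qquad\mathcal C_2=\mathbb R_+^{D^c\setminus S}+\mathbb Rp\subset\mathbb R^{D^c}.$$

Almost surely $p\notin\operatorname{range}W$. So if $\operatorname{range}G$ meets $\mathcal C_1\times\mathcal C_2$ nontrivially, then $L^+$ contains a nonzero nonnegative vector vanishing on $S$.

The cone $\mathcal C_1$ is isometric to $\{(y,\lambda'y):y\in\mathbb R^D_+\}$. By (R2), choose $j=\lceil\delta m/6\rceil$ indices of $D$ with $q_t\le\delta$. Given a standard Gaussian vector $(\xi,\xi_0)\in\mathbb R^D\times\mathbb R$, put $y_t=1$ at the chosen indices with $\xi_t>0$, and $y_t=0$ elsewhere. Using (R1),

$$\|y\|^2+(\lambda'y)^2\le j+j^2\delta^2/\chi^2\le2j,\qquad\mathbb E(\xi'y+\xi_0\lambda'y)=j/\sqrt{2\pi}.$$

The projection of $(\xi,\xi_0)$ onto the cone thus has expected norm at least $\sqrt{j/(4\pi)}$. Hence $\operatorname{sd}\mathcal C_1\ge\delta m/80$.

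For $\mathcal C_2$, use $\operatorname{dist}(\xi,\mathcal C_2)\le\operatorname{dist}(\xi+\tau p,\mathbb R_+^{D^c\setminus S})$ with $\tau=1000/\delta$. With $\zeta$ standard normal and $\zeta_-=\max\{-\zeta,0\}$, this gives

$$m-k-\operatorname{sd}\mathcal C_2\le\sum_{t\in D^c}\mathbb E(\zeta+\tau p_t)_-^2+\sum_{t\in S}(1+\tau^2p_t^2).$$

By (R3), the first sum is at most $(m/\tau)\,\mathbb E(\zeta_-^2\max\{1,\zeta_-\})\le\delta m/500$. On $U$ we have $\tau p_t=O(\log(1/\delta))$, so the second sum is also at most $\delta m/500$ if $\kappa_1$ is small. As $n\ge k$,

$$\operatorname{sd}(\mathcal C_1\times\mathcal C_2)+n\ge m+\delta m/120 .$$

By (F4), the intersection is trivial with $\mathbb Q$-probability at most $e^{-\sqrt m}$. Markov's inequality and (8) now give the following with $\tilde{\mathbb P}$-probability $1-o(1)$. For at least half of the $s$-subsets $S$ of $U$, some generator $y^S=\tau_Sp+Wv_S$ of the form (9) vanishes on $S$. Choose these generators without reference to $g$. Assume also (R4) and the conclusion of Lemma 5.

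*Step 2: separation.* Since $s>m^{3/4}$, (R3) gives $\|p_S\|\ge m^{-1/4}$. From $\tau_Sp_S=-W_Sv_S$ we get $|\tau_S|\le3m^{3/4}$. Hence there is a family $\mathcal S$, containing a fraction at least $1/(2m)$ of all $s$-subsets of $U$, on which the numbers $\tau_S$ differ by at most $10^{-3}$.

Put $\theta=10^{-3}\sqrt{s/m}$. Suppose that $S,\tilde S\in\mathcal S$ and $\|v_S-v_{\tilde S}\|\le2\theta$. Since $y^{\tilde S}$ vanishes on $\tilde S$,

$$\|(y^S)_{\tilde S}\|\le10^{-3}\sqrt s+6\theta\sqrt m=0.007\sqrt s .$$

So at least half of the indices $t\in\tilde S$ satisfy $y^S_t\le1/100$. By Lemma 5, at most $K\le|U|/16$ indices of $U$ do so. For fixed $S$, the fraction of $s$-subsets $\tilde S\subset U$ with this property is at most $2^s16^{-s/2}=2^{-s}$.

Consequently, any ball of radius $\theta$ contains $v_S$, $S\in\mathcal S$, for at most a fraction $2^{-s}$ of all $s$-subsets. Let $R$ be a maximal $\theta$-separated subset of $\{v_S:S\in\mathcal S\}$. The balls of radius $\theta$ about the points of $\pm R$ cover this set. Hence $|R|\ge2^s/(4m)$.

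*Step 3: the random hyperplane.* Apply Lemma 1 with $u=\log m$, and then the second inequality in (8). Here

$$(u/\theta)^8=O\big((m/s)^4\log^8m\big)\le m^{2/3+o(1)}=o(s).$$

So with $\tilde{\mathbb P}$-probability $1-o(1)$, we have $\|g\|\ge1$ and $|g'v_S|\le2^{-s+o(s)}$ for some $S\in\mathcal S$. Then

$$\operatorname{dist}(y^S,L)\le\|W\|\,|g'v_S|/\|g\|\le2^{-s+o(s)}.$$

The vector $y^S$ is nonnegative and has $n$ zeros. Since $|U|>K$, it also satisfies $\|y^S\|\ge1/100$. Therefore $\beta(L)\ge2^{s-o(s)}\ge e^{s/2}$. □

We now return to the unconditioned subspace $L=\operatorname{range}A$.

**Proposition 4** *Suppose $\varepsilon\le\varepsilon_0$. W.h.p., either $N(L)=0$, or both*

$$\log\beta(L)\ge2m\varepsilon^{1/3}\ell^{-3}\qquad\text{and}\qquad\log N(L)\le\tfrac12m\varepsilon^{1/3}\ell^2 .$$

**Proof** Let $X\sim\operatorname{Bin}(m,\frac12)$. The events $\Omega_D$ have total probability $\mathbb P(X\le n-1)$. By (F2), they cover $\{N(L)>0\}$ up to probability $O(m^{-1/2})$.

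The inadmissible sets contribute at most $\mathbb P(|n-X|\notin[\varepsilon m/\ell,\varepsilon m\ell])$, and this tends to zero. Indeed, if $|m-2n|\ge\sqrt{m\log m}$, then w.h.p. $|n-X|=(\frac12+o(1))\varepsilon m$. Otherwise $\ell\ge\frac13\log m$ and $\varepsilon m/\ell=o(\sqrt m)$, and the central limit theorem applies.

For admissible $D$, we have $(\varepsilon/\ell)^{1/3}\le\delta\le(\varepsilon\ell)^{1/3}$ and $\log(1/\delta)\le\ell$. Passing from $L^+$ to $L$ is one cut, so $N(L)\le mN(L^+)$. Lemmas 4–6 show that, with conditional probability $1-o(1)$ given $\Omega_D$,

$$\log\beta(L)\ge\tfrac14\kappa_1m\varepsilon^{1/3}\ell^{-7/3},\qquad\log N(L)\le15\,m\varepsilon^{1/3}\ell^{4/3}.$$

These imply the claim if $\varepsilon_0$ is small enough. □

## 5 Lipschitz modulus under canonical perturbations

We can now combine the estimates for $L$ and $L^\perp$.

### 5.1 Proportional dimensions

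**Theorem 2** *Let $A$ be a standard Gaussian $m\times n$ matrix with $n/m\to\gamma\in(0,1)$, and put $\nu=\min\{\gamma,1-\gamma\}$. For each $\kappa>0$, the following hold w.h.p.:*

*(i) $e^{-\kappa m}f(A)\le\Gamma(A)\le m^9f(A)$;*

*(ii) $\frac12H(2\nu)-\kappa\le m^{-1}\log\Gamma(A)\le H(\nu)-\nu\log2+\kappa$;*

*(iii) $|m^{-1}\log\mathcal I(A)-H(\nu)|\le\kappa$.*

**Proof** Statement (i) follows from (4), Lemma 3 and Proposition 2, applied to $L$ and $L^\perp$.

The lower bound in (ii) follows from (i) and Proposition 3, applied to the subspace of larger dimension. If $\gamma=\frac12$, it follows from (i) and $f(A)\ge1$.

For the upper bound, a given $(n-1)$-set is the zero set of an extreme ray of $L\cap\mathbb R^m_+$ exactly when $m-n+1$ independent signs agree. Arguing in the same way for $L^\perp$, we obtain the classical count (cf. [4])

$$\mathbb Ef(A)=\binom m{n-1}2^{-(m-n)}+\binom m{n+1}2^{-n}.\tag{11}$$

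Now use (i), Markov's inequality and Stirling's formula. Statement (iii) follows from Proposition 1. □

Thus the slope in (1) can be reduced by a factor $2^{\nu m-o(m)}$. If $\gamma\ne\frac12$, then $H(2\nu)>0$, and no valid estimate has a subexponential slope. The two rates in (ii) differ by $O(\nu^2)$ as $\nu\to0$, so the gain $\nu\log2$ is optimal to first order in that limit.

The next corollary shows which perturbation causes the exponential growth.

**Corollary 1** *Under the assumptions of Theorem 2, let $\gamma>\frac12$. Then w.h.p. $\Gamma_{\rm rhs}\le m^9$, and the bounds in (ii) hold for $\Gamma_{\rm tilt}$. For $\gamma<\frac12$, the roles of the two constants are exchanged.*

**Proof** If $\gamma>\frac12$, (F2) gives $N(L^\perp)=0$ w.h.p. Proposition 2 and Lemma 3 then bound $\Gamma_{\rm rhs}$, and (2) transfers (ii) to $\Gamma_{\rm tilt}$. The other case is symmetric. □

### 5.2 The critical ratio

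**Theorem 3** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $A$ be a standard Gaussian $m\times n$ matrix, let $m\to\infty$, and suppose that $\varepsilon=(|m-2n|+\sqrt m)/m\le\varepsilon_0$. Then w.h.p.*

$$\frac{m\,\varepsilon^{1/3}}{\log^3(1/\varepsilon)}\le\log\Gamma(A)\le m\,\varepsilon^{1/3}\log^2(1/\varepsilon),$$

*and the same bounds hold for $\log f(A)$.*

**Proof** The number $\varepsilon$ in (7) is unchanged when $n$ is replaced by $m-n$. Proposition 4 therefore applies to both $L$ and $L^\perp$. Exactly one of them has $N>0$. By (4) and Lemma 3, w.h.p.

$$\log f(A)\le\tfrac12m\varepsilon^{1/3}\ell^2,\qquad\log\Gamma(A)\ge2m\varepsilon^{1/3}\ell^{-3}-\log(2m).$$

Lemma 3 and Proposition 2 also give $\Gamma(A)\le m^9f(A)$ w.h.p. Since $m\varepsilon^{1/3}\ell^{-3}\ge m^{5/6}/\log^3m$, the terms of order $\log m$ are absorbed. □

Taking $m=2n$ in Theorem 3, Proposition 1 and (11) gives three different orders of growth.

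**Corollary 2** *Let $A$ be a standard Gaussian $2n\times n$ matrix. Then $\mathbb Ef(A)=2^{n+o(n)}$, whereas w.h.p.*

$$\mathcal I(A)=4^{n+o(n)},\qquad\Gamma(A)=\exp\big(n^{5/6+o(1)}\big),\qquad f(A)=\exp\big(n^{5/6+o(1)}\big).$$

**Remark 1** Replacing the Euclidean norm on the decision variables by any $\ell_p$-norm, with the dual norm on objectives, changes $\Gamma(A)$ and $\mathcal I(A)$ by factors polynomial in $m$. All the growth rates above are therefore the same for these norms.

## 6 Conclusions

For Gaussian left-hand sides of proportional dimensions, the constant $\mathcal I(A)$ in [3, Theorem 6] has the exponential size of the number of bases. The best constant $\Gamma(A)$ has the exponential size of the number of facets of the cone of solvable problems (Theorem 2). An exponential improvement of the estimate is therefore possible for every limiting ratio $n/m\in(0,1)$.

A subexponential constant is possible only at the limiting ratio $1/2$. Tilt perturbations exclude it when there are fewer constraints, and RHS perturbations exclude it when there are more (Corollary 1). Even at $m=2n$, no polynomial constant is possible: the correct order is $\exp(m^{5/6+o(1)})$ (Corollary 2).

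Two questions remain open. For fixed $\gamma\ne\frac12$, we have bounded $m^{-1}\log\Gamma(A)$ on both sides, but have not shown that it converges. We have also not determined the correct logarithmic factor in Theorem 3.
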